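\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of Convergence of Arbitrary-Block Gradient Methods\\ for Weakly Polyak-\L{}ojasiewicz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Csiba and Richt\'arik proved that proximal block descent, under any rule for selecting blocks, minimizes a weakly Polyak-\L{}ojasiewicz function to expected accuracy $\epsilon$ once certain weights add up to $1/\epsilon$. We give a simpler proof, with the same hypotheses and constants. Existing arguments transform the optimality gap, sum the transformed recursion and then undo the transformation. We avoid these steps by writing the theorem as the statement that a product is at most one. In this form it is its own induction hypothesis, and the induction step is $(1-p)(1+p)\leq 1$.

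We also prove the companion results, so that all complexity bounds in their two tables are recovered. Their theorem for general nonconvex functions becomes a special case of the linear rate, and their two theorems on convex functions follow from one inequality without a case analysis.
\end{abstract}

\section{Introduction}

Many large optimization problems are solved by gradient methods which change only a few coordinates at a time. Their guarantees are traditionally stated for convex objectives, although the proofs use much less than convexity.

Let $f:\R^n\to\R$ be a smooth function with a global minimizer $\bx^*$, and let $\xi(\bx):=f(\bx)-f(\bx^*)$. Polyak \cite{Polyak63} showed that gradient descent converges linearly under the \emph{Polyak-\L{}ojasiewicz} (PL) inequality $\frac12\|\nabla f(\bx)\|^2\geq\mu\,\xi(\bx)$. Csiba and Richt\'arik \cite{CR} introduced the \emph{weak PL inequality}
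\begin{equation}\label{eq:wpl-smooth}
\|\nabla f(\bx)\|\cdot\|\bx-\bx^*\|\quad\geq\quad\sqrt{\mu}\cdot\xi(\bx),\qquad \bx\in\R^n,
\end{equation}
which plays the same role for the $O(1/\epsilon)$ rate, and extended it to composite objectives.

Their main result \cite[Theorem 19]{CR} concerns this class. The blocks of coordinates may be chosen in any way, deterministically or at random. Iteration $k$ receives a weight $\mu_k$ which measures the quality of the choice, and the theorem asserts that
\begin{equation}\label{eq:main}
\sum_{k=0}^{K-1}\mu_k\geq\frac1\epsilon\quad\Rightarrow\quad\E[\xi(\bx^K)]\leq\epsilon .
\end{equation}
Since $\epsilon>0$ is arbitrary, \eqref{eq:main} says that \emph{the accumulated weight times the expected gap is at most one}. We show directly that each iteration preserves this property.

\subsection{Contributions}

\begin{enumerate}
\item[(i)] We prove \eqref{eq:main} in full generality (Theorem~\ref{thm:weak}). After the usual descent inequality, the proof consists of one multiplication. It needs no lemma on sequences and no change of variables, and it never divides by the gap at a later iterate, which may be zero.
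\item[(ii)] We obtain the nonconvex result \cite[Theorem 20]{CR} by substitution into the linear rate \cite[Theorem 16]{CR}, which removes its separate proof. We also make its meaning for random blocks precise.
\item[(iii)] For completeness, we prove that convex and strongly convex functions belong to the two PL classes \cite[Theorems 15 and 18]{CR}. Here an argument of Richt\'arik and Tak\'a\v{c} \cite{RT} replaces the technical Lemma~24 of \cite{CR}.
\end{enumerate}

The framework and the rates are due to \cite{CR}. The known proofs of \eqref{eq:main} are already short, so the saving in (i) is a matter of a few steps; we list them in Section~\ref{sec:lit}. None of our proofs relies on a cited result.

\subsection{Outline}

Section~\ref{sec:gd} presents the argument for gradient descent and compares it with earlier ones. Section~\ref{sec:setup} describes the general method, and Section~\ref{sec:prop} treats the standard selection rules. Sections~\ref{sec:strong}, \ref{sec:weak} and \ref{sec:nonconvex} deal with the three classes of objectives. The entire proof of the main theorem is in Appendices~\ref{app:descent} and \ref{app:weak}.

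\subsection{Notation}

We follow \cite{CR}. The norm is Euclidean, and $[n]:=\{1,\dots,n\}$. For $S\subseteq[n]$, the vector $\bu_{[S]}$ agrees with $\bu$ on $S$ and vanishes elsewhere. We write $\bM_S$ for the principal submatrix of $\bM$ indexed by $S$, and $\bM_{[S]}^{-1}$ for $(\bM_S)^{-1}$ padded with zeros to size $n\times n$.

\section{Gradient Descent}\label{sec:gd}

The idea is easiest to see for the iteration $\bx^{k+1}=\bx^k-\frac1L\nabla f(\bx^k)$, where $L>0$ satisfies
\begin{equation}\label{eq:L}
f(\bx+\bh)\quad\leq\quad f(\bx)+\langle\nabla f(\bx),\bh\rangle+\tfrac L2\|\bh\|^2,\qquad\bx,\bh\in\R^n.
\end{equation}
This section is an illustration, and later proofs do not depend on it.

\subsection{Weakly Polyak-\L{}ojasiewicz functions}

\begin{theorem}[{\cite[Theorem 5]{CR}}]
Let $f$ satisfy \eqref{eq:L}, and \eqref{eq:wpl-smooth} with $\mu>0$. Let $K\geq1$, suppose that none of $\bx^0,\dots,\bx^{K-1}$ is a minimizer, and put
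\[
\mu_k:=\frac{\mu}{2L\|\bx^k-\bx^*\|^2},\qquad s_k:=\frac1{\xi(\bx^0)}+\sum_{t<k}\mu_t .
\]
Then $s_K\,\xi(\bx^K)\leq1$.
\end{theorem}

\begin{proof}
We have $s_0\xi(\bx^0)=1$. Suppose that $s_k\xi(\bx^k)\leq1$, and let $p:=\mu_k\xi(\bx^k)$. Then
\[
0\quad\leq\quad\xi(\bx^{k+1})\quad\overset{\eqref{eq:L}}{\leq}\quad\xi(\bx^k)-\tfrac1{2L}\|\nabla f(\bx^k)\|^2\quad\overset{\eqref{eq:wpl-smooth}}{\leq}\quad(1-p)\,\xi(\bx^k).
\]
Multiplying by $s_{k+1}=s_k+\mu_k$ gives $s_{k+1}\xi(\bx^{k+1})\leq(1-p)(1+p)\leq1$.
\end{proof}

\subsection{Brief literature review}\label{sec:lit}

The framework of \cite{CR}, also presented in the thesis \cite{Csiba}, builds on the analyses of randomized coordinate descent in \cite{Nesterov12,RT} and on the proximal PL inequality of Karimi, Nutini and Schmidt \cite{KNS}. The proof in \cite{CR} and ours both reach a recursion $a_{k+1}\leq a_k-\mu_ka_k^2$ for the expected gaps. We know of three established ways to continue from there.

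\paragraph{Reciprocals.} One excludes zero terms, divides by $a_ka_{k+1}$, uses $a_{k+1}\leq a_k$ to obtain $1/a_{k+1}-1/a_k\geq\mu_k$, sums, and inverts. This is \cite[Lemma 4]{CR}. For constant weights it appears in \cite[Theorem 2.1.14]{Nesterov04}, \cite[Theorem 1]{RT} and \cite{BT}. It is the simplest earlier proof known to us.

\paragraph{Integrals.} For a decrease of $\mu_k\varphi(a_k)$, one introduces $\Psi(a)=\int_a^{a_0}dt/\varphi(t)$, bounds its increments using the monotonicity of $\varphi$, sums, and inverts $\Psi$. Yang, Jiang, Liu and Yue \cite[Lemma 3 and Theorem 2]{YJLY} use this in a recent framework for randomized methods. The same device proves the variable drift theorem \cite[Theorem 3]{Lengler}. It covers more recursions than our argument, but for $\varphi(t)=t^2$ it leads back to reciprocals.

\paragraph{Induction on the gap.} For constant weights, one can prove a bound $a_k\leq C/k$ by induction, distinguishing whether or not $a_k$ already meets the next bound; see DeVore and Temlyakov \cite{DT}.

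\medskip
By working with the product we need neither a transformation nor a case distinction. The underlying inequality is classical: in the form $1/(1-p)\geq1+p$ it is used in versions of the reciprocal argument, see \cite[Section 2.2]{Polyak87} and \cite{Temlyakov}. Our induction can be viewed as those versions with the denominators cleared. We have not seen it used for \eqref{eq:main}, but we claim no priority for it as a fact about sequences.

\section{General Setup}\label{sec:setup}

From now on we minimize $F:=f+g$, where $f:\R^n\to\R$ is differentiable and $g:\R^n\to\R\cup\{+\infty\}$. Neither function has to be convex. The definitions in this section are those of \cite{CR}.

\subsection{Smoothness and separability}

We require that $g(\bx)=\sum_{i=1}^ng_i(x_i)$ and that, for a positive definite matrix $\bM$,
\begin{equation}\label{eq:M}
f(\bx+\bh)\quad\leq\quad f(\bx)+\langle\nabla f(\bx),\bh\rangle+\tfrac12\langle\bM\bh,\bh\rangle
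\end{equation}
for all $\bx$ and all $\bh$ supported on a block which the method may select. In the \emph{non-smooth case} ($g\neq0$) we take $\bM=L\bI$. In the \emph{smooth case} ($g=0$) the matrix is general, and $L>0$ is any number such that \eqref{eq:M} also holds with $L\bI$.

\subsection{Algorithm}

For $\bx\in\dom g$ and a nonempty block $S\subseteq[n]$, the method uses the model
\[
U_S(\bx,\bu):=\langle\nabla f(\bx),\bu_{[S]}\rangle+\tfrac12\langle\bM\bu_{[S]},\bu_{[S]}\rangle+\sum_{i\in S}\big[g_i(x_i+u_i)-g_i(x_i)\big].
\]
Iteration $k$ selects a block $S_k$ and sets
\begin{equation}\label{eq:alg}
\bu^k\in\arg\min_{\bu}U_{S_k}(\bx^k,\bu),\qquad\bx^{k+1}=\bx^k+\bu^k_{[S_k]}.
\end{equation}
The selection may be random and may depend on the whole past.

\begin{assumption}\label{ass}
The functions $f$ and $g$ are as above, $F$ has a global minimizer $\bx^*$, and the iterates are generated by \eqref{eq:alg} from a fixed point $\bx^0\in\dom g$.
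\end{assumption}

As in \cite{CR}, it is understood that the minima in \eqref{eq:alg} and \eqref{eq:lambda} exist and that all random choices are measurable.

\subsection{Forcing and proportion functions}

For $\bx\in\dom g$, let $\xi(\bx):=F(\bx)-F(\bx^*)$ and
\begin{equation}\label{eq:lambda}
\lambda(\bx):=-L\min_{\by\in\R^n}\Big\{\langle\nabla f(\bx),\by\rangle+\tfrac L2\|\by\|^2+g(\bx+\by)-g(\bx)\Big\}.
\end{equation}
In the smooth case $\lambda(\bx)=\frac12\|\nabla f(\bx)\|^2$. The \emph{forcing function} of \cite{CR} is $\lambda/\xi$; we state all conditions on it in terms of $\lambda$. The \emph{proportion function} is
\begin{equation}\label{eq:theta}
\theta(S,\bx):=\frac{-\min_{\bu}U_S(\bx,\bu)}{\lambda(\bx)}\quad\text{if }\lambda(\bx)\neq0,\qquad\theta(S,\bx):=0\quad\text{otherwise}.
\end{equation}
Both $\lambda$ and $\theta$ are nonnegative, because the expressions being minimized vanish at the origin. We abbreviate
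\[
\xi_k:=\xi(\bx^k),\qquad\lambda_k:=\lambda(\bx^k),\qquad\theta_k:=\theta(S_k,\bx^k),\qquad a_k:=\E[\xi_k].
\]

\subsection{Generic descent lemma}

The following is the additive form of \cite[Lemma 13]{CR}.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass}, every run of the method satisfies
\begin{equation}\label{eq:descent}
0\quad\leq\quad\xi_{k+1}\quad\leq\quad\xi_k-\theta_k\lambda_k\quad\leq\quad\xi_k .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

If $\xi_0=0$, all gaps vanish and there is nothing to prove. We therefore assume $\xi_0>0$.

\section{Proportion Function}\label{sec:prop}

The convergence theorems hold for every selection rule. To turn them into iteration counts, one needs a constant $c>0$ such that
\begin{equation}\label{eq:c}
\E[\theta_k\mid\bx^k]\quad\geq\quad c\qquad\text{whenever }\lambda_k>0.
\end{equation}
Table~\ref{tab} lists the constants found in \cite[Section 4]{CR}, which we now verify. The randomized rules draw each block independently of the past. A greedy rule maximizes $\theta(\cdot,\bx^k)$ over blocks of a given size, so it inherits the constant of any randomized rule with that block size.

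\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{selection rule}&\textbf{smooth case}&\textbf{non-smooth case}\\\hline\hline
all coordinates&$1/\lambda_{\max}(\bM)$&$1/L_n$\\\hline
uniform coordinate&$1/(n\max_iM_{ii})$&$1/(nL_1)$\\\hline
importance coordinate&$1/\sum_iM_{ii}$&not considered\\\hline
greedy coordinate&$1/\sum_iM_{ii}$&$1/(nL_1)$\\\hline
uniform or greedy minibatch&$\lambda_{\min}(\E[\bM_{[S]}^{-1}])$&$\tau/(nL_\tau)$\\\hline
\end{tabular}
\caption{Values of $c$ in \eqref{eq:c}. In the last row, $S$ is a uniformly random block of size $\tau$.}
\label{tab}
\end{table}

\subsection{Smooth problems}

Minimizing the quadratic $U_S$ gives $\theta(S,\bx)=\langle\bM_{[S]}^{-1}\bv,\bv\rangle$, where $\bv=\nabla f(\bx)/\|\nabla f(\bx)\|$. Thus $c=\lambda_{\min}(\E[\bM_{[S]}^{-1}])$ is valid. For $S=[n]$ this equals $1/\lambda_{\max}(\bM)$. If $S=\{i\}$ with probability $q_i$, it equals $\min_iq_i/M_{ii}$. Uniform sampling has $q_i=1/n$, and importance sampling has $q_i=M_{ii}/\sum_jM_{jj}$.

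\subsection{Non-smooth problems}

For blocks of size $\tau$, a general matrix $\bM$ in \eqref{eq:M} can be replaced by $L\bI$ with
\[
L=L_\tau:=\max_{|S|=\tau}\lambda_{\max}(\bM_S).
\]
The minimizations then split over coordinates. Writing $d_i:=-\min_\bu U_{\{i\}}(\bx,\bu)$, we get $\theta(S,\bx)=\sum_{i\in S}d_i\big/\big(L\sum_{i=1}^nd_i\big)$. A uniform block contains each $i$ with probability $\tau/n$, which gives $c=\tau/(nL_\tau)$.

\section{Strongly Polyak-\L{}ojasiewicz Functions}\label{sec:strong}

\subsection{Strongly PL functions}

\begin{definition}[\cite{KNS,CR}]
The function $F$ is \emph{strongly PL} with parameter $\mu>0$ if $\lambda(\bx)\geq\mu\,\xi(\bx)$ on $\dom g$.
\end{definition}

\subsection{Strongly convex functions are strongly PL}

\begin{theorem}\label{thm:sc}
Let $F$ and $f$ be strongly convex with parameters $\lambda_F>0$ and $\lambda_f\geq0$. Then $F$ is strongly PL with $\mu=L\lambda_F/(\lambda_F-\lambda_f+L)$.
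\end{theorem}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

This implies \cite[Theorem 15]{CR}, whose parameter is the minimum of this number and $L/2$.

\subsection{Convergence}

We state the linear rate with the PL inequality imposed only along the iterates, since this form is needed in Section~\ref{sec:nonconvex}. The proof is Polyak's.

\begin{theorem}[{\cite[Theorem 16]{CR}}]\label{thm:strong}
Let Assumption~\ref{ass} hold, and let $\lambda_k\geq\mu\xi_k$ almost surely for all $k<K$, as is the case when $F$ is strongly PL with parameter $\mu$. Let $\mu_k\geq0$ be numbers with $\mu_k\E[\xi_k]\leq\mu\,\E[\theta_k\xi_k]$. Then for every $\epsilon>0$,
\[
\sum_{k=0}^{K-1}\mu_k\geq\log\frac{\xi_0}\epsilon\quad\Rightarrow\quad\E[\xi_K]\leq\epsilon .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:strong}.
\end{proof}

\subsection{Applications of Theorem~\ref{thm:strong}}

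For a strongly PL function, $\xi_k>0$ implies $\lambda_k>0$. Hence \eqref{eq:c} gives $\E[\theta_k\xi_k]\geq c\,\E[\xi_k]$, and we may take $\mu_k=c\mu$. Each rule in Table~\ref{tab} therefore reaches $\E[\xi_K]\leq\epsilon$ once $K\geq\frac1{c\mu}\log\frac{\xi_0}{\epsilon}$.

\section{Weakly Polyak-\L{}ojasiewicz Functions}\label{sec:weak}

\subsection{Weakly PL functions}

\begin{definition}[\cite{CR}]
The function $F$ is \emph{weakly PL} if for each non-optimal $\bx^0\in\dom g$ there is a number $\rho=\rho(\bx^0)>0$ such that
\begin{equation}\label{eq:wpl}
\lambda(\bx)\quad\geq\quad\rho\,\xi(\bx)^2\qquad\text{for all }\bx\in\dom g\text{ with }\xi(\bx)\leq\xi(\bx^0).
\end{equation}
\end{definition}

In \cite{CR} the condition is imposed only at non-optimal $\bx$. This is equivalent, since $\lambda\geq0$.

\subsection{Convex functions are weakly PL}

\begin{theorem}[{\cite[Theorem 18]{CR}}]\label{thm:c}
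Let $f$ and $g$ be convex. Then at every non-optimal $\bx\in\dom g$,
\[
\lambda(\bx)\quad\geq\quad\xi(\bx)^2\min\Big\{\frac{L}{2\xi(\bx)},\frac1{2\|\bx-\bx^*\|^2}\Big\}.
\]
Consequently, if $R:=\sup\{\|\bx-\bx^*\|:F(\bx)\leq F(\bx^0)\}$ is finite, then \eqref{eq:wpl} holds with $\rho=\min\{L/(2\xi_0),1/(2R^2)\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

We have corrected two misprints in the statement in \cite{CR}. Its first inequality lacks a factor $L$ which is present in its proof, and its level set is written with $f$ in place of $F$.

\subsection{Convergence}

We now come to the main theorem.

\begin{theorem}[{\cite[Theorem 19]{CR}}]\label{thm:weak}
Let Assumption~\ref{ass} and \eqref{eq:wpl} hold. Let $\mu_k\geq0$ be numbers with
\begin{equation}\label{eq:weights}
\mu_k\,(\E[\xi_k])^2\quad\leq\quad\rho\,\E[\theta_k\xi_k^2].
\end{equation}
Then for every $K\geq0$,
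\begin{equation}\label{eq:product}
\Big(\frac1{\xi_0}+\sum_{k=0}^{K-1}\mu_k\Big)\cdot\E[\xi_K]\quad\leq\quad1.
\end{equation}
In particular, \eqref{eq:main} holds for every $\epsilon>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

The weights of \cite{CR} are those which give equality in \eqref{eq:weights}, and likewise in Theorems~\ref{thm:strong} and \ref{thm:nonconvex}. The inequality has the advantage of remaining meaningful when $\E[\xi_k]=0$.

\subsection{Applications of Theorem~\ref{thm:weak}}

Again $\xi_k>0$ implies $\lambda_k>0$, so \eqref{eq:c} gives $\E[\theta_k\xi_k^2]\geq c\,\E[\xi_k^2]\geq c\,(\E[\xi_k])^2$. We may thus take $\mu_k=c\rho$, and each rule in Table~\ref{tab} reaches $\E[\xi_K]\leq\epsilon$ once $K\geq\frac1{c\rho\epsilon}$.

\section{General Nonconvex Functions}\label{sec:nonconvex}

No new recursion is needed for general objectives. As long as $\lambda_k\geq\epsilon$, the iterates satisfy the strong PL inequality with parameter $\epsilon/\xi_0$.

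\begin{theorem}[{\cite[Theorem 20]{CR}}]\label{thm:nonconvex}
Let Assumption~\ref{ass} hold, and let $\epsilon>0$. Let $\nu_k\geq0$ be numbers with $\nu_k\E[\xi_k]\leq\E[\theta_k\xi_k]$ and
\[
\sum_{k=0}^{K-1}\nu_k\quad\geq\quad\frac{\xi_0}\epsilon\log\frac{\xi_0}\epsilon .
\]
Then at least one of the following is true:
\begin{enumerate}
\item[(i)] with positive probability, $\lambda_k<\epsilon$ for some $k<K$;
\item[(ii)] $\E[\xi_K]\leq\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:strong}.
\end{proof}

The words ``with positive probability'' do not appear in \cite{CR}, and they are redundant for deterministic methods. For random blocks they express what the proof in \cite{CR} establishes. They cannot be replaced by ``almost surely''.

\begin{example}
Let $n=2$, $g=0$, $\bM=2\bI$, $\bx^0=(1,0)$ and
\[
f(\bx)=\begin{cases}x_1^2/2,&x_1\leq1,\\1-(x_1-2)^2/2,&1\leq x_1\leq4,\\(x_1-6)^2/2-3,&x_1\geq4.\end{cases}
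\]
The gradient is $1$-Lipschitz and $\min f=-3$. Select one coordinate uniformly at each iteration. The first coordinate halves $x_1$ and has $\theta=1/2$, while the second changes nothing and has $\theta=0$. Thus $\nu_k=1/4$ satisfies the hypotheses for $\epsilon=1/4$ and large $K$. Conclusion (ii) fails, since $\xi_K\geq3$. Moreover, with probability $2^{-K}$ the method never moves, and then $\lambda_k=1/2>\epsilon$ for all $k<K$.
\end{example}

\subsection{Applications of Theorem~\ref{thm:nonconvex}}

If (i) fails, then $\lambda_k>0$ almost surely for $k<K$, and \eqref{eq:c} allows $\nu_k=c$. Hence (i) or (ii) holds once $K\geq\frac{\xi_0}{c\epsilon}\log\frac{\xi_0}{\epsilon}$. Together with Sections~\ref{sec:strong} and \ref{sec:weak}, this recovers every entry of Tables~1 and 2 in \cite{CR}.

Under \eqref{eq:c} one can also take expectations in \eqref{eq:descent} and sum, which gives $\E[\min_{k<K}\lambda_k]\leq\xi_0/(cK)$ with no logarithm. That argument is standard; see \cite[Section 3.6]{NLS}.

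\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

\begin{proof}
By \eqref{eq:M} and the separability of $g$,
\[
\xi_{k+1}-\xi_k\quad\leq\quad U_{S_k}(\bx^k,\bu^k)\quad\leq\quad-\theta_k\lambda_k\quad\leq\quad0.
\]
The middle step is the definition \eqref{eq:theta} if $\lambda_k>0$, and follows from $U_{S_k}(\bx^k,\mathbf 0)=0$ if $\lambda_k=0$. In particular, $\bx^{k+1}\in\dom g$. Finally, $\xi_{k+1}\geq0$ because $\bx^*$ is a global minimizer.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

\begin{proof}
Let $s_k:=1/\xi_0+\sum_{t<k}\mu_t$, so that $s_0a_0=1$. Suppose that $s_ka_k\leq1$, and let $p:=\mu_ka_k$. By \eqref{eq:descent} all gaps lie in $[0,\xi_0]$, so \eqref{eq:wpl} applies at $\bx^k$, and
\[
0\quad\leq\quad a_{k+1}\quad\overset{\eqref{eq:descent},\,\eqref{eq:wpl}}{\leq}\quad a_k-\rho\,\E[\theta_k\xi_k^2]\quad\overset{\eqref{eq:weights}}{\leq}\quad(1-p)\,a_k .
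\]
In particular $p\leq1$. Multiplying by $s_{k+1}=s_k+\mu_k$, we get
\[
s_{k+1}a_{k+1}\quad\leq\quad(1-p)(s_ka_k+p)\quad\leq\quad(1-p)(1+p)\quad\leq\quad1 .
\]
This proves \eqref{eq:product} by induction.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:strong} and \ref{thm:nonconvex}}\label{app:strong}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
By \eqref{eq:descent}, $a_{k+1}\leq a_k-\mu\,\E[\theta_k\xi_k]\leq(1-\mu_k)a_k\leq e^{-\mu_k}a_k$. Hence $a_K\leq\xi_0\exp(-\sum_{k<K}\mu_k)\leq\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
If (i) fails, then almost surely $\lambda_k\geq\epsilon\geq(\epsilon/\xi_0)\,\xi_k$ for all $k<K$. Theorem~\ref{thm:strong} with $\mu=\epsilon/\xi_0$ and $\mu_k=\mu\nu_k$ gives (ii).
\end{proof}

\subsection{Proof of Theorems~\ref{thm:sc} and \ref{thm:c}}\label{app:convex}

\begin{proof}
As in \cite{Nesterov13,RT}, we test the model on the segment from $\bx$ to $\bx^*$. Let $r:=\|\bx-\bx^*\|$, and put $\by=\beta(\bx^*-\bx)$ in \eqref{eq:lambda}, where $\beta\in[0,1]$. Using the strong convexity first of $f$ and then of $F$, with parameters which may be zero, we obtain
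\begin{align*}
\frac{\lambda(\bx)}L\quad&\geq\quad F(\bx)-F(\bx+\by)-\frac{L-\lambda_f}2\,\beta^2r^2\\
&\geq\quad\beta\,\xi(\bx)+\frac{\beta r^2}2\Big[\lambda_F-\beta(\lambda_F-\lambda_f+L)\Big].
\end{align*}

For Theorem~\ref{thm:sc}, take $\beta=\lambda_F/(\lambda_F-\lambda_f+L)$, which makes the bracket vanish. This value lies in $(0,1]$, because smoothness forces $\lambda_f\leq L$.

For Theorem~\ref{thm:c}, take $\lambda_F=\lambda_f=0$ and $\beta=\xi(\bx)/D$, where $D:=\max\{\xi(\bx),Lr^2\}$. Then
\[
\frac{\lambda(\bx)}L\quad\geq\quad\beta\,\xi(\bx)-\frac{\beta^2D}{2}\quad=\quad\frac{\xi(\bx)^2}{2D},
\]
which is the first claim. The second follows because $\xi(\bx)\leq\xi_0$ and $r\leq R$ on the level set.
\end{proof}

\end{document}
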